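# The edge of the Calogero–Moser gas and a stochastic Airy operator with Wiener–Hopf noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ classical particles with inverse-square repulsion in a harmonic trap, in equilibrium at inverse temperature $\beta=bN^{-1/3}$ with $b>0$ fixed. At this temperature the outermost particles fluctuate by as much as their spacing. We prove that, after rescaling and a shift proportional to $\log N$, any fixed number of them converge in law to the lowest eigenvalues of a random operator, up to one deterministic additive constant. This operator is the Airy operator on the half-line plus a renormalized *convolution* with white noise. Its spectrum is exactly an infinite Calogero–Moser gas in a linear potential, and the mean momenta of its eigenfunctions are independent Gaussian variables. We find the exact outer tail of the limiting law of the extreme particle. This law becomes Gumbel as $b\to0$. As $b\to\infty$ the limiting fluctuations become Gaussian, with the covariance that Touzo, Le Doussal and Schehr obtained in the harmonic approximation.

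## I. Introduction

The extreme particles of a confined one-dimensional gas are understood for only a few interactions. For the log gas they are described at every temperature by the stochastic Airy operator, which is $-\partial_y^2+y$ plus a white noise potential [2, 3]. The edge of the one-dimensional Coulomb gas is also known [4, 5].

This paper concerns the Calogero–Moser (CM) gas, whose positions $z_1>\dots>z_N$ have the density
$$
\frac1{Z_N}\exp\Big(-\beta\Big[\frac12\sum_j z_j^2+\sum_{i<j}\frac1{(z_i-z_j)^2}\Big]\Big).\tag{1}
$$
It is the stationary state of the overdamped model of Ref. [1], with the same $z_j$ and $\beta$ as there. Like the log gas, it freezes on the zeros of a Hermite polynomial. Simulations show, however, that its edge is not of Tracy–Widom type [6]. The large deviations of the edge were computed in [7], where the typical fluctuations were studied numerically.

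To our knowledge, the existing analytical results on these typical fluctuations rest on the harmonic approximation [1, 6–8]. The most precise is due to Touzo, Le Doussal and Schehr [1]:
$$
\mathrm{Cov}(z_i,z_j)\simeq\frac{\mathcal C_{ij}}{\beta N^{2/3}},\qquad \mathcal C_{ij}=\int_0^\infty\frac{e_i(u)e_j(u)}{u^2}\,du,\qquad e_j(u)=\frac{\mathrm{Ai}(a_j+u)}{\mathrm{Ai}'(a_j)},\tag{2}
$$
where $0>a_1>a_2>\cdots$ are the zeros of the Airy function. For the log gas the same integral appears with $u$ in place of $u^2$ [9], and Ref. [1] relates it to first-order perturbation theory for the stochastic Airy operator.

We ask whether (2) is also the first order of a random operator, and whether that operator describes the gas beyond first order. The answer to both questions is yes. Our starting point is the following case of the Airy kernel formula:
$$
\frac{e_j(u)}u=\int_0^\infty e_j(y)\,e_j(y+u)\,dy.\tag{3}
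$$
It suggests coupling the noise to the *translations* of the half-line. Formula (2) also indicates the relevant temperature, since the displacements reach the edge spacing $N^{-1/6}$ when $\beta\sim N^{-1/3}$. This lies well inside the range $\beta\gg1/N$ where Ref. [1] finds a semicircle density. The same scale governs the crossover from Tracy–Widom to Gumbel statistics for trapped free fermions [10].

We use several existing ideas. A linear potential plus a half-line convolution is the Fourier form of the Benjamin–Ono Lax operator [11], whose link with quantum Calogero systems and Jack measures is well established [12, 13]. Obtaining CM trajectories as eigenvalues from a rank-one commutator is the projection method [14]. Our renormalization completes a square, as is done for the Nelson model in [15]. We recognize the Gibbs property through the classical KMS condition [16]. Convex local measures and integration by parts identities were used to identify edge limits of log gases in [17, 18].

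## II. Main results

The results below are proved in Sections III–VII, with three estimates deferred to the appendices.

**The operator.** Let $A=-\partial_y^2+y$ on $L^2(\mathbb R_+;\mathbb C)$, with a Dirichlet condition at $0$. Its eigenvalues are $|a_j|$ and its normalized eigenfunctions are $e_j$. We extend all functions by zero to $y<0$, and write $P=-i\partial_y$ and $S_uf(y)=f(y-u)$.

Let $B$ be a standard complex Brownian motion, with $\mathbb E|B_u|^2=u$. For $b>0$ and $L=1,2,4,8,\dots$ set
$$
\mathcal H_L=A+W_L+W_L^*+\frac{\log L}{b},\qquad W_L=\frac1{\sqrt b}\int_0^LS_u\,dB_u.\tag{4}
$$
Thus $W_L+W_L^*$ is a Wiener–Hopf operator whose kernel is a Hermitian white noise in $y-y'$, cut off at distance $L$.

**Theorem 1.** *For every $b>0$, almost surely $\mathcal H_L$ converges in the norm resolvent sense to a self-adjoint operator $\mathcal H$. This operator is bounded below and has compact resolvent. Its eigenvalues $\Lambda_1<\Lambda_2<\cdots$ are simple.*

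**Edge.** Set $\beta=bN^{-1/3}$ in (1), and define $x_1<\dots<x_N$ by
$$
z_j=\sqrt{2N}+\frac{1}{\sqrt2\,N^{1/6}}\Big(\frac{2}{3b}\log N-x_j\Big).\tag{5}
$$
For an infinite increasing sequence $x$ put
$$
\mathcal J(x)=\sqrt{\frac b{4\pi}}\int_{-\infty}^{x_1}\exp\Big(bx_0-2b\sum_{k\ge1}\frac1{(x_k-x_0)^2}\Big)dx_0.\tag{6}
$$

**Theorem 2.** *Fix $b>0$ and $n\ge1$. The constant $c_b=-b^{-1}\log\mathbb E\,\mathcal J(\Lambda)$ is finite. As $N\to\infty$, the vector $(x_1,\dots,x_n)$ converges in law to $(\Lambda_1+c_b,\dots,\Lambda_n+c_b)$.*

**The spectrum as a gas.** Consider the formal energy
$$
U(x)=-\sum_jx_j+2\sum_{i<j}\frac1{(x_j-x_i)^2},\qquad \partial_jU=-1-4\sum_{k\ne j}\frac1{(x_j-x_k)^3}.\tag{7}
$$
We call a random sequence $x_1<x_2<\cdots$ a *Gibbs sequence* if it has two properties.

- Almost surely $\sum_{k>1}(x_k-x_1)^{-2}<\infty$.
- For each $K$, given $\mathcal F_K=\sigma(x_K,x_{K+1},\dots)$, the first $K-1$ points have density proportional to $e^{-bU}$ on $\{x_1<\dots<x_{K-1}<x_K\}$. Only the terms of $U$ that involve these points are kept.

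**Theorem 3.** *Fix $b>0$.*

*(a) The spectrum $\Lambda$ is a Gibbs sequence. Every Gibbs sequence with $\mathbb E|x_1|<\infty$ has the law of $(\Lambda_j+\xi)_j$ for some real random variable $\xi$ independent of $\Lambda$.*

*(b) Let $\psi_j$ be the normalized eigenfunctions of $\mathcal H$. The mean momenta $p_j=\langle\psi_j,P\psi_j\rangle$, understood as quadratic forms, are independent centered Gaussians of variance $1/(2b)$. They are independent of $\Lambda$.*

*(c) Let $\Lambda(t)$ be the spectrum obtained from the noise $e^{itu}dB_u$. This stationary process solves the infinite CM equations of motion, in the sense that for each $t$, almost surely,*
$$
\Lambda_j(t)=\Lambda_j+2tp_j-2\int_0^t(t-\tau)\,\partial_jU(\Lambda(\tau))\,d\tau .
$$

**Tail and crossovers.** The next statements concern the limit law, so $N\to\infty$ is taken first.

**Theorem 4.** *(a) For fixed $b$, $\ \mathbb P(\Lambda_1+c_b<-a)\sim e^{-ba}/\sqrt{4\pi b}$ as $a\to\infty$.*

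*(b) As $b\to0$, the variable $\frac12\log(4\pi b)-b(\Lambda_1+c_b)$ converges in law to a standard Gumbel variable.*

*(c) As $b\to\infty$, the variables $\sqrt{b/2}\,(\Lambda_j+a_j)$ converge jointly in law to centered Gaussians with covariance $\mathcal C_{ij}$.*

Under the scaling (5), the covariance $2\mathcal C_{ij}/b$ is exactly (2).

## III. Construction of the operator

Fix $\epsilon=1/100$ and $s=\frac12-2\epsilon$. For $r\in\mathbb R$, let $D^r$ be the Hilbert space with norm $\|f\|_r=\|A^rf\|$. We write $H^r$ for the Sobolev spaces on $\mathbb R$, and $\|\cdot\|_{L^q}$ for norms of random variables. Constants may depend on $b$ unless we say otherwise.

Integration by parts gives $\|Af\|^2=\|f''\|^2+\|yf\|^2+2\|y^{1/2}f'\|^2$ and $\|f'\|\le\|f\|_{1/2}$. By interpolation,
$$
\|y^rf\|\le\|f\|_r\quad(0\le r\le1),\qquad \big\||P|^{2r}f\big\|\le\|f\|_r\quad(0\le r\le\tfrac12).\tag{8}
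$$
In particular $|\langle f,Pg\rangle|\le\|f\|_s\|g\|_s$.

For an interval $I\subset\mathbb R_+$ put $W_I=b^{-1/2}\int_IS_u\,dB_u$. The following lemma is proved in Appendix A.

**Lemma 1.** *If $|I|\ge1$, there is a random variable $M_I$ such that*
$$
\|W_If\|+\|W_I^*f\|\le M_I\|f\|_{H^\epsilon},\qquad \|M_I\|_{L^q}\le C_q|I|^{1/2+\epsilon/2}\quad(q<\infty).\tag{9}
$$
*Almost surely, the operators*
$$
W_L:D^s\to D^{-1/2-\epsilon},\qquad Q_L=W_L^*A^{-1}W_L-b^{-1}\log L:\ D^s\to D^{-s}
$$
*converge in norm. Their norms are bounded, uniformly in $L$, by a random variable $M\ge1$ with finite moments of all orders.*

By (9), $\mathcal H_L$ is self-adjoint on $D^1$ and has compact resolvent.

**Completing the square.** Let $E\ge\mathcal E:=(8M)^{1/\epsilon}$ and define
$$
\Gamma_L=(A+E)^{-1}W_L,\qquad Q_L^E=Q_L-W_L^*\frac{E}{A(A+E)}W_L\le Q_L .
$$
The operators $\Gamma_L$ converge in norm on $D^s$, where $\|\Gamma_L\|\le ME^{-\epsilon}\le\frac18$. The operators $Q_L^E:D^s\to D^{-s}$ converge too, and have norm at most $M+M^2E$.

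Take $f\in D^{1/2}$ and $g=(1+\Gamma_L)f$. Then $\|(A+E)^{1/2}g\|^2\ge E^{4\epsilon}\|g\|_s^2\ge2M\|f\|_s^2$. Expanding the square gives
$$
\langle f,(\mathcal H_L+E)f\rangle=\|(A+E)^{1/2}g\|^2-\langle f,Q_L^Ef\rangle\ \ge\ \tfrac12\|(A+E)^{1/2}g\|^2\ \ge\ \|f\|_s^2.\tag{10}
$$
For finite $L$, $\Gamma_L$ maps $D^s$ into $D^1$. Hence $J_L=(1+\Gamma_L)^{-1}(A+E)^{-1/2}$ is a bijection from $L^2$ onto $D^{1/2}$, and (10) yields
$$
(\mathcal H_L+E)^{-1}=J_L\big(1-J_L^*Q_L^EJ_L\big)^{-1}J_L^*,\qquad 1-J_L^*Q_L^EJ_L\ge\tfrac12.\tag{11}
$$
The operators $J_L:L^2\to D^s$ converge in norm to an operator with dense range. So (11) converges in norm to a positive, injective, compact operator on $L^2$. This limit defines $(\mathcal H+E)^{-1}$.

Let $\lambda_j$, $\psi_j$ and $p_j$ now denote the eigenvalues, eigenfunctions and mean momenta for $\mathcal H_L$. By (10),
$$
\lambda_k\ge|a_k|^{2s}-\mathcal E,\qquad\|\psi_k\|_s^2\le\lambda_k+\mathcal E.\tag{12}
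$$
These bounds also hold for $\mathcal H$, because the inequality $(\mathcal H_L+\mathcal E)^{-1}\le A^{-2s}$ passes to the limit.

For an upper bound, choose $E$ with $ME^{-\epsilon}=|a_k|^{-s}/8$, and let $g$ range over the span of $e_1,\dots,e_k$. Then $\|f-g\|\le\|g\|/4$. The equality in (10) and the min-max principle give $\lambda_k\le C_kM^C$.

**A rank-one commutator.** Let $\phi,\psi$ be eigenfunctions of $\mathcal H_L$ with eigenvalues $\mu,\lambda$. Then
$$
(\mu-\lambda)\langle\phi,\psi'\rangle=\langle\mathcal H_L\phi,\psi'\rangle+\langle\phi',\mathcal H_L\psi\rangle=\overline{\phi'(0)}\,\psi'(0)-\langle\phi,\psi\rangle .
$$
The two terms on the right come from $-\partial_y^2$ and from $y$. The noise contributes nothing, because it is a real Fourier multiplier and the extensions of $\phi,\psi$ by zero lie in $H^1$.

Taking $\phi=\psi$ shows that every eigenfunction has $|\psi'(0)|=\|\psi\|$. The eigenvalues are therefore simple, and
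$$
|\langle\psi_j,P\psi_k\rangle|=\frac1{|\lambda_j-\lambda_k|}\qquad(j\ne k).\tag{13}
$$
In particular $|\lambda_j-\lambda_k|^{-1}\le\|\psi_j\|_s\|\psi_k\|_s$. Use this for the two gaps next to $\lambda_j$, and use (12) for distant eigenvalues, noting that $\sum_k|a_k|^{-4s}<\infty$. We obtain:

**Lemma 2.** *For each $j$, the suprema over $L$ of $|\lambda_j|$, $\|\psi_j\|_s$, $|p_j|$ and $\sum_{k\ne j}(\lambda_k-\lambda_j)^{-2}$ have finite moments of all orders.*

The gaps thus stay open as $L\to\infty$, which completes the proof of Theorem 1.

By (11), the eigenfunctions converge in $D^s$ up to phases. Together with (12) and Lemma 2, this shows that $\lambda_j$, $p_j$ and $\partial_jU(\lambda)$ converge to their counterparts for $\mathcal H$, almost surely and in every $L^q$ with $q<\infty$.

## IV. The spectrum as a Calogero–Moser gas

### A. Motion of the eigenvalues

Since $e^{ity}S_ue^{-ity}=e^{itu}S_u$, the operator built from the noise $e^{itu}dB_u$ is unitarily equivalent to
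$$
\mathcal H_L(t)=\mathcal H_L+2tP+t^2 .
$$
This rotation preserves the law of the noise, so the eigenvalues $\lambda_j(t)$ form a stationary process. The family is analytic and satisfies (13) for every $t$. With a suitable choice of phases, perturbation theory gives
$$
\dot\lambda_j(0)=2p_j,\qquad \ddot\lambda_j=2+8\sum_{k\ne j}\frac1{(\lambda_j-\lambda_k)^3}=-2\,\partial_jU(\lambda),\qquad\|\dot\psi_j\|^2=\sum_{k\neq j}\frac4{(\lambda_j-\lambda_k)^4}.\tag{14}
$$
Integrate the second equation twice and let $L\to\infty$. By stationarity the force converges in $L^1$ uniformly in time. This proves Theorem 3(c).

### B. An exact formula for the Poisson brackets

Write $R_\psi(u)=\langle\psi,S_u\psi\rangle$. The next identity is deterministic.

**Lemma 3.** *If $\phi$ is an eigenfunction of $\mathcal H_L(t)$ and $\psi$ is an eigenfunction of $\mathcal H_L(0)$, then*
$$
\mathrm{Im}\int_0^\infty u\,R_\phi(u)\overline{R_\psi(u)}\,du=t\,|\langle\psi,\phi\rangle|^2.\tag{15}
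$$

*Proof.* Put $\hat f(\theta)=\int e^{-i\theta y}f(y)\,dy$. Since $\phi\in D^1$, the function $\hat\phi$ is bounded and $\hat\phi',\theta\hat\phi\in L^2$. The same holds for $\psi$.

Let $v(\theta)$ be the real symbol of $W_L+W_L^*+b^{-1}\log L$, and let $\mu$ be the eigenvalue of $\phi$. On the whole line the eigenvalue equation reads
$$
i\hat\phi'+q_\phi\hat\phi=\hat g_\phi,\qquad q_\phi=(\theta+t)^2+v(\theta)-\mu,\qquad g_\phi=-\phi'(0)\delta_0+1_{y<0}\,v(P)\phi .
$$
The source $g_\phi$ is a finite measure supported in $[-L,0]$. As $q_\phi$ is real, $(|\hat\phi|^2)'=2\,\mathrm{Im}\big(\hat g_\phi\overline{\hat\phi}\big)$. The function $\psi$ satisfies the analogous equation with $t=0$, and $q_\phi-q_\psi=2t\theta+\kappa$ for a real constant $\kappa$.

Define $r$ by $\hat r=\hat\phi\,\overline{\hat\psi}$. Then $r\in H^1$, $ur\in L^2$, $r(0)=\langle\psi,\phi\rangle$, and
$$
i\hat r'+(2t\theta+\kappa)\hat r=\hat g_\phi\overline{\hat\psi}-\hat\phi\,\overline{\hat g_\psi}.
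$$
The two terms on the right are Fourier transforms of $L^2$ functions supported in $u\le0$ and $u\ge0$ respectively. Hence $\hat g_\phi\overline{\hat\psi}$ is the transform of $1_{u<0}\,(ur-2itr'+\kappa r)$. By Plancherel's theorem,
$$
\int|\hat\psi|^2(|\hat\phi|^2)'\frac{d\theta}{2\pi}=2\,\mathrm{Im}\int\overline{\hat r}\,\hat g_\phi\overline{\hat\psi}\,\frac{d\theta}{2\pi}=2\,\mathrm{Im}\int_{-\infty}^0\bar r\,(-2itr')\,du=-2t|r(0)|^2 .
$$
On the other hand, $R_\phi(u)=\int|\hat\phi|^2e^{-i\theta u}\frac{d\theta}{2\pi}$ and $R_\phi(-u)=\overline{R_\phi(u)}$. So the left side also equals
$$
\int_{\mathbb R}iuR_\phi\overline{R_\psi}\,du=-2\,\mathrm{Im}\int_0^\infty uR_\phi\overline{R_\psi}\,du.\qquad\square
$$

**Remark.** Without noise, take $\phi=e^{-ity}e_j$ and $\psi=e_k$. By (3), the identity (15) becomes
$$
\int_0^\infty\frac{\sin tu}{tu}\,e_je_k\,du=\Big|\int_0^\infty e^{-ity}e_je_k\,dy\Big|^2 .
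$$
Integrating over $t\in\mathbb R$ gives $\int e_je_k\,du/u=2\int e_j^2e_k^2\,dy$. This is the identity that was checked numerically in [1].

The noise only occupies $u\le L$. In Appendix B we show that the rest of the integral in (15) is negligible: for each $j$,
$$
\mathbb E\int_L^\infty u\,|R_{\psi_j}(u)|^2du\le C_jL^{-1/10}.\tag{16}
$$
By stationarity the same bound holds for $\psi_j(t)$.

### C. The Gibbs property

The noise on $[0,L]$ is the standard Gaussian for the real scalar product $(h,k)=2\,\mathrm{Re}\int_0^L\bar hk\,du$. Let $\nabla$ be the associated gradient, and let $F_t$ be the functional $F$ evaluated on $e^{itu}dB_u$. For $F,G$ in the Gaussian Sobolev space $\mathbb D^{1,2}$,
$$
\frac d{dt}\mathbb E[F_tG]=\mathbb E\,(\nabla F_t,\,iu\,\nabla G).\tag{17}
$$
For exponentials of linear functionals this is a direct computation. Its integrated form extends by density, since multiplication by $iu$ is bounded on $L^2[0,L]$. The right side is continuous in $t$, so (17) follows.

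Replacing $dB$ by $dB+h\,du$ changes $\mathcal H_L$ by an operator of norm at most $2\sqrt{L/b}\,\|h\|$. Thus $\lambda_j(t)$ is Lipschitz in the Cameron–Martin directions and belongs to $\mathbb D^{1,2}$ [19, Ch. 5]. First-order perturbation theory gives $\nabla\lambda_j(t)=b^{-1/2}\overline{R_{\psi_j(t)}}$ on $[0,L]$.

By (14), Lemma 2 and stationarity, $\mathbb E\|\psi_j(t)-\psi_j(0)\|\le C_jt$. Hence (15) and (16) give, in $L^1$,
$$
\big(\nabla\lambda_j(t),\,iu\,\nabla\lambda_k(0)\big)=-\frac{2t}b\,\delta_{jk}+O(t^2+L^{-1/10}).\tag{18}
$$
The error constants in this subsection do not depend on $L$ or on $t\in[0,1]$.

**Positions.** Let $G$ be smooth with compact support in $\{x_1<\dots<x_n\}$, and let $j<n$. By (17) and (18),
$$
\mathbb E\big[(\dot\lambda_j(t)-\dot\lambda_j(0))\,G(\lambda(0))\big]=-\frac{2t}b\,\mathbb E\,\partial_jG(\lambda(0))+O(t^2+L^{-1/10}).
$$
The left side is $\int_0^t\mathbb E[\ddot\lambda_j(\tau)G(\lambda(0))]\,d\tau$. Replacing $G(\lambda(0))$ by $G(\lambda(\tau))$ costs $O(t^2)$, by Lemma 2. By stationarity the integral then equals $-2t\,\mathbb E[G\,\partial_jU]$. Divide by $t$, let $L\to\infty$, and then let $t\to0$. For the sequence $\Lambda$ we obtain
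$$
\mathbb E\,\partial_jG=b\,\mathbb E[G\,\partial_jU].\tag{19}
$$

Any strictly increasing random sequence that satisfies (19), and has $\sum_{k>1}(x_k-x_1)^{-2}<\infty$, is a Gibbs sequence. Indeed, by a monotone class argument, the conditional law $\mu$ of the first $K-1$ points solves $\partial_j\mu=-b(\partial_jU)\mu$ in the sense of distributions. Their domain is connected, so $e^{bU}\mu$ is a multiple of Lebesgue measure. With Lemma 2, this shows that $\Lambda$ is a Gibbs sequence.

**Momenta.** Let $G$ now be a smooth compactly supported function of $\lambda_k(0)$ and of $(\lambda_k(t)-\lambda_k(0))/2t$, for $k\le n$. The latter variables equal $p_k+O(t)$ in $L^2$.

Apply (17) at time $0$ with $F=\lambda_j$, and use (18) and the antisymmetry of $(\cdot\,,iu\,\cdot)$. The same two limits give
$$
2b\,\mathbb E[p_j\,G(\Lambda,p)]=\mathbb E\,\partial_{p_j}G(\Lambda,p).
$$
Given $\Lambda$, the vector $(p_1,\dots,p_n)$ therefore has density proportional to $e^{-b\sum p_j^2}$. This proves Theorem 3(b).

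## V. Uniqueness of the infinite gas

### A. Removing the boundary condition

Let $x$ be any Gibbs sequence, with gaps $g_j=x_{j+1}-x_j$. Fix $K\ge2$ and $\vartheta\in[0,1]$. Keep the points $x_k$ with $k\ge K$. Resample the distances $d_j=x_K-x_j$, $j<K$, with the weight
$$
\exp\Big(-b\Big[\sum_{j<K}\big(d_j-\vartheta f(d_j)\big)+2\sum_{i<j\le K}\frac1{(d_i-d_j)^2}\Big]\Big),\qquad f(d)=-\sum_{k>K}\frac2{(d+x_k-x_K)^2},
$$
on $d_1>\dots>d_K=0$. The function $f$ is bounded, increasing and concave on $\mathbb R_+$.

Write $\langle\cdot\rangle_{K,\vartheta}$ for this conditional average and $\mathbb P_{K,\vartheta}$ for the resulting law of the whole sequence. For $\vartheta=1$ we recover the original law. For $\vartheta=0$ the average is deterministic and is the same for all Gibbs sequences.

Appendix C shows that under $\mathbb P_{K,\vartheta}$, uniformly in $K$ and $\vartheta$,
$$
\|g_j\|_{L^q}\le C_q\,j^{-1/3},\qquad\big\|(x_k-x_j)^{-1}\big\|_{L^q}\le C_q\frac{k^{1/3}}{k-j}\qquad(j<k,\ q<\infty).\tag{20}
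$$

**Lemma 4.** *There is an $\mathcal F_K$-measurable variable $\Delta_K$, with $\mathbb E\Delta_K\le CK^{-1/3}\log K$, such that*
$$
|\langle\Phi\rangle_{K,1}-\langle\Phi\rangle_{K,0}|\le n\,\Delta_K\tag{21}
$$
*for all $n<K$ and all $\Phi(d_1,\dots,d_n)$ that are 1-Lipschitz in each variable.*

*Proof.* We have $\partial_\vartheta\langle\Phi\rangle=b\sum_{j<K}\mathrm{Cov}(\Phi,f(d_j))$, with covariances taken under $\langle\cdot\rangle=\langle\cdot\rangle_{K,\vartheta}$.

We use the FKG inequality in the following form [20]. Suppose a density is a product of functions of one coordinate and of log-concave functions of differences of two coordinates. Then increasing functions have nonnegative covariance.

Our density has this form, and both functions $\sum_{i\le n}d_i\pm\Phi$ are increasing. Therefore
$$
|\mathrm{Cov}(\Phi,f(d_j))|\le\sum_{i\le n}\mathrm{Cov}(d_i,f(d_j)).
$$
The one-body factors are themselves log-concave. So the density keeps the same form in the coordinates $d_j$ and $(d_j-d_l)_{l\ne j}$. This gives $\mathrm{Cov}(d_j-d_i,f(d_j))\ge0$. Hence (21) holds with
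$$
\Delta_K=b\int_0^1\sum_{j<K}\mathrm{Cov}(d_j,f(d_j))\,d\vartheta .
$$

For a density $e^{-V}$ with $V''>0$ on a convex set, the Brascamp–Lieb inequality states that $\mathrm{Var}\,h\le\langle\nabla h\cdot(V'')^{-1}\nabla h\rangle$ [21]. In the gap variables all terms of our energy are convex, and the nearest-neighbor terms give $V''\ge\mathrm{diag}(12b\,g_l^{-4})$. With $\rho_j=\sum_{l=j}^{K-1}g_l^4$, it follows that
$$
b\,\mathrm{Cov}(d_j,f(d_j))\le\langle\rho_j\rangle^{1/2}\langle f'(d_j)^2\rho_j\rangle^{1/2}.
$$
The expectation of the right side is at most $\|\rho_j\|_{L^2}\|f'(d_j)\|_{L^4}$. By (20),
$$
\|\rho_j\|_{L^2}\le C\frac{K-j}{Kj^{1/3}},\qquad\|f'(d_j)\|_{L^4}\le C\sum_{k>K}\frac k{(k-j)^3}\le\frac{CK}{(K-j)^2}.
$$
Thus $\mathbb E\Delta_K\le C\sum_{j<K}j^{-1/3}(K-j)^{-1}\le CK^{-1/3}\log K$. $\square$

Put $m_K=\langle d_1\rangle_{K,0}$ and $m_1=0$. These numbers depend only on $b$.

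**Lemma 5.** *Let $x$ be a Gibbs sequence with $\mathbb E|x_1|<\infty$. Then $x_K-m_K$ converges in $L^1$ to a variable $\xi$. The sequence $x-\xi$ is independent of $\xi$, and its law depends only on $b$.*

*Proof.* Taking $\Phi=d_1$ in (21) gives $|x_K-m_K-\mathbb E[x_1|\mathcal F_K]|\le\Delta_K$. By the reverse martingale theorem, $x_K-m_K\to\xi=\mathbb E[x_1|\mathcal F_\infty]$ in $L^1$, where $\mathcal F_\infty=\bigcap_K\mathcal F_K$.

For bounded $\Phi$ as in Lemma 4,
$$
\Big|\mathbb E\big[\Phi\big((x_i-\xi)_{i\le n}\big)\,\big|\,\mathcal F_K\big]-\big\langle\Phi\big((m_K-d_i)_{i\le n}\big)\big\rangle_{K,0}\Big|\le n\Delta_K+n|x_K-m_K-\xi| .
$$
Condition on $\mathcal F_\infty$ and let $K\to\infty$. The conditional law of $x-\xi$ is then a limit of deterministic laws that depend only on $b$. $\square$

### B. The shift of the spectrum is deterministic

Apply Lemma 5 to $\Lambda$. Its shift is a function of the noise:
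$$
\xi(B)=\lim_{K\to\infty}\frac1K\sum_{k\le K}(\Lambda_k-m_k)\quad\text{in }L^1 .
$$
For $h\in C_c^\infty(0,\infty)$, the change $dB\to dB+h\,du$ adds to $\mathcal H$ a bounded Wiener–Hopf operator $V^h$. For any $Y>0$, the Hilbert–Schmidt norm of $V^h1_{y\le Y}$ is at most $C\sqrt Y$.

By the variational principle for sums of eigenvalues, together with (8) and (12), the average $K^{-1}\sum_{k\le K}\Lambda_k$ increases by at most
$$
\frac1K\Big|\sum_{k\le K}\langle\psi_k,V^h\psi_k\rangle\Big|\le C\sqrt{Y/K}+CY^{-s}(\Lambda_K+\mathcal E)^{1/2}.
$$
By (20), $\mathbb E|\Lambda_K|\le CK^{2/3}$. With $Y=K^{5/6}$ the right side therefore tends to zero in probability.

The shifted noise has a law equivalent to the original one, so $\xi(B+\int h)\le\xi(B)$ almost surely. Using $-h$ gives equality. A function of $B$ that is invariant under a dense subspace of Cameron–Martin shifts is almost surely constant [19, Sec. 2.5].

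Hence the law in Lemma 5 is that of a deterministic translate of $\Lambda$. This completes the proof of Theorem 3(a).

## VI. Large $N$ limit at the edge

We compare systems of $n=N+r$ particles, for fixed integers $r$. All of them have the same $\beta=bN^{-1/3}$ and are rescaled by the same map (5). Put $\ell_N=\frac2{3b}\log N$. The Boltzmann weight becomes $e^{-bU}$, with the one-body term $-x$ replaced by
$$
v_N(x)=-x+\frac{(x-\ell_N)^2}{4N^{2/3}}.
$$

**Adding a particle.** We use the exact partition function of Gallavotti and Marchioro [22]. For $n$ ordered particles it is
$$
Z_n=\frac1{n!}\Big(\frac{2\pi}\beta\Big)^{n/2}e^{-\beta n(n-1)/2}.
$$
For $F\ge0$ it gives
$$
\mathbb E_{n+1}\sum_iF(x_i;\,x\setminus x_i)=\int\zeta_n(x_0)\,\mathbb E_n\Big[F(x_0;x)\,e^{-2b\sum_k(x_k-x_0)^{-2}}\Big]dx_0,\tag{22}
$$
where, with $z_0$ related to $x_0$ by (5),
$$
\zeta_n(x_0)=\frac{Z_n}{Z_{n+1}}\frac{e^{-\beta z_0^2/2}}{\sqrt2N^{1/6}}=\frac{n+1}N\,e^{\beta r}\sqrt{\frac b{4\pi}}\;e^{-bv_N(x_0)}.
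$$
The shift $\ell_N$ has absorbed a factor $N^{2/3}$. We have $\zeta_n(x_0)\le Ce^{bx_0}$, and $\zeta_n(x_0)\to\sqrt{b/4\pi}\,e^{bx_0}$ locally uniformly.

**Tightness.** Taking $F=1_{x_0<-a}$ in (22) gives $\mathbb P_n(x_1<-a)\le Ce^{-ba}$. In particular, the negative part $x_1^-$ has bounded mean.

The mean total force on the first $j$ particles vanishes, by integration by parts. For large $N$ and all $j<n$, this gives
$$
4\,\mathbb E_n\,g_j^{-3}\le-\sum_{i\le j}\mathbb E_n\,v_N'(x_i)\le j\Big(1+\frac{\ell_N+\mathbb E_n\,x_1^-}{2N^{2/3}}\Big)\le4j .
$$
Let $\Sigma_j=\sum_{k>j}(x_k-x_j)^{-2}$. The inequality between the harmonic and arithmetic means now yields
$$
\big\|(x_k-x_j)^{-1}\big\|_{L^3}\le\frac{k^{1/3}}{k-j},\qquad\|\Sigma_j\|_{L^{3/2}}\le C_j,\tag{23}
$$
where $C_j$ does not depend on $b$.

To bound $x_j$ from above, take $F=1_{x_0<x_j}$ in (22). The left side then equals $j$. Suppose that $x_j>a$ and $\Sigma_j\le a/4$. Consider the points $x_0\in[a-j-1,a-1]$ at distance at least $\frac12$ from $x_1,\dots,x_{j-1}$. They form a set of measure at least $1$, on which $\sum_k(x_k-x_0)^{-2}\le4j+a/4$.

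For large $N$ this event therefore has probability at most $C_je^{-ba/2}$. Combining this with (23),
$$
\limsup_{N\to\infty}\mathbb P_n(x_j>a)\le C_j\,a^{-3/2}\qquad(a\ge1).
$$

**Limit points.** Every subsequence thus has a further subsequence along which the systems with $r=0,1,2$ converge in finite-dimensional distributions. Call the limits $\mu_0,\mu_1,\mu_2$.

Under each limit, $x_1$ is integrable by the two tail bounds. The estimates (23) persist by Fatou's lemma, so the points are distinct. By (23), the tails of the energy and force series are small in $L^1$, uniformly in $N$. Since $v_N'\to-1$ locally uniformly, finite-dimensional integration by parts passes to the limit and gives (19). Each $\mu_r$ is therefore the law of a Gibbs sequence.

Next let $F$ be continuous, depend on $(x_0,\dots,x_m)$, and have compact support in $\{x_0<\dots<x_m\}$. Only $i=1$ contributes in (22). The same tail bounds give, for $r=0,1$,
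$$
\mathbb E_{\mu_{r+1}}F(x_1;x_2,\dots)=\sqrt{\frac b{4\pi}}\;\mathbb E_{\mu_r}\int_{-\infty}^{x_1}F(x_0;x)\,e^{bx_0-2b\sum_k(x_k-x_0)^{-2}}dx_0 .\tag{24}
$$
This identity of measures extends to all measurable $F\ge0$.

**Fixing the shift.** By Section V, under $\mu_r$ we can write $x=\Lambda+\xi$ with $\xi$ independent of $\Lambda$. Up to a fixed constant, $\xi$ is the limit in probability of $x_K-m_K$. Since $g_K\to0$, deleting the first particle does not change $\xi$.

Take $F=\varphi(\xi)$ in (24), and use $\mathcal J(\Lambda+\xi)=e^{b\xi}\mathcal J(\Lambda)$. We find
$$
\mathbb E_{\mu_{r+1}}\varphi(\xi)=\mathbb E_{\mu_r}[\varphi(\xi)\,\Theta],\qquad \Theta=e^{b\xi}\,\mathbb E\mathcal J(\Lambda).
$$
The choice $\varphi=1$ gives $\mathbb E_{\mu_0}\Theta=\mathbb E_{\mu_1}\Theta=1$, so $0<\mathbb E\mathcal J(\Lambda)<\infty$. The choice $\varphi=\Theta$ then gives $\mathbb E_{\mu_0}\Theta^2=\mathbb E_{\mu_1}\Theta=1$.

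Thus $\Theta$ has variance zero under $\mu_0$, which means that $\xi=c_b$. Every limit point $\mu_0$ is the law of $\Lambda+c_b$, and Theorem 2 is proved. We also get $\mu_1=\mu_0$.

## VII. The tail, and the high and low temperature limits

**Tail.** Put $x=\Lambda+c_b$ and $X=e^{bx_1}/\sqrt{4\pi b}$. By (24) with $\mu_1=\mu_0$, the density of $X$ at the point $w=e^{bx_0}/\sqrt{4\pi b}$ is
$$
\varrho(w)=\mathbb E\Big[1_{x_1>x_0}\,e^{-2b\sum_k(x_k-x_0)^{-2}}\Big]\le1 .
$$
By dominated convergence, $\varrho(w)\to1$ as $w\to0$. This is Theorem 4(a).

**High temperature.** Let $\bar F(w)=\mathbb P(X>w)$. On the event $x_1>x_0+1$, the sum in the exponent is at most $1+\Sigma_1$. By (23), with $C$ independent of $b$,
$$
\bar F(w)\ge\varrho(w)\ge\bar F(we^b)-Cb\ge\bar F(w)-w(e^b-1)-Cb .
$$
Since $\varrho=-\bar F'$, the derivative of $e^w\bar F(w)$ tends to zero as $b\to0$, uniformly on bounded sets. Hence $\bar F(w)\to e^{-w}$, which is Theorem 4(b).

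**Low temperature.** Use the same $B$ for all $b$. The limits in Lemma 1 then satisfy $W=O(b^{-1/2})$ and $Q=O(b^{-1})$. For large $b$, formula (11) holds with $E=0$ and gives, in operator norm,
$$
\mathcal H^{-1}=A^{-1}-A^{-1}(W+W^*)A^{-1}+O(b^{-1}).
$$
First-order perturbation theory and (3) yield, almost surely,
$$
\Lambda_j=-a_j+\frac2{\sqrt b}\,\mathrm{Re}\int_0^\infty\frac{e_j(u)}u\,dB_u+O(b^{-1}).
$$
The Gaussian terms have covariance $2\mathcal C_{ij}/b$. This is Theorem 4(c).

## VIII. Conclusion

We have shown that the edge covariance of Ref. [1] is the first order of a random operator, and that this operator gives the edge limit of the CM gas at $\beta=bN^{-1/3}$ for every fixed $b>0$. The log gas and the CM gas have the same ground state, and their edge operators have the same deterministic part. White noise acts by multiplication for the first gas and by convolution for the second.

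Some questions remain open. We have characterized $c_b$ but not evaluated it. A formal second-order computation suggests that $c_b=0$, and we have not proved this. We have not treated $N\to\infty$ at fixed $\beta$, which would require exchanging the limits in Theorems 2 and 4(c). We also have not shown that the Hamiltonian dynamics at finite $N$ converges to the motion in Theorem 3(c).

## Appendix A: Proof of Lemma 1

**The symbol.** The operator $W_I$ is the Fourier multiplier $w_I(\theta)=b^{-1/2}\int_Ie^{-i\theta u}dB_u$. The law of $|w_I|$ is unchanged when $I$ is translated, so take $I=[0,l]$.

Put $\varphi(\theta)=(1+\theta^2)^{-\epsilon/2}w_I(\theta)$. The Gaussian variables $\varphi(\theta)$ and $\varphi'(\theta)$ have standard deviations at most $C(1+\theta^2)^{-\epsilon/2}$ times $l^{1/2}$ and $l^{3/2}$ respectively. For $q\ge2/\epsilon$,
$$
\mathbb E\sup_\theta|\varphi|^q\le q\,\mathbb E\int|\varphi|^{q-1}|\varphi'|\,d\theta\le C_q\,l^{q/2+1}.
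$$
This proves (9).

The range of $W_{2L}-W_L$ is supported in $y\ge L$. By (8) and duality, its norm from $D^s$ to $D^{-1/2-\epsilon}$ is at most $CL^{-1/2-\epsilon}M_{[L,2L]}$. This is $O(L^{-\epsilon/2})$ in every $L^q$. Summing over dyadic $L$ proves the claims about $W_L$.

**The mean of $Q_L$.** We have $b\,\mathbb EQ_L=\int_0^LG_u\,du-\log L$, where $G_u=S_u^*A^{-1}S_u$.

From $A\ge y$ we get $G_u\le1/u$. From $S_u^*AS_u=A+u$, as forms, and the variational formula for the inverse, we get $G_u\ge(A+u)^{-1}$. Therefore
$$
0\le\frac1u-G_u\le\frac{A}{u(A+u)}\le u^{-3/2}A^{1/2},
$$
so $\mathbb EQ_L$ converges in norm from $D^s$ to $D^{-s}$.

**The fluctuation of $Q_L$.** The operator $A^{-s}(Q_L-\mathbb EQ_L)A^{-s}$ is a double Wiener integral over $[0,L]^2$ with kernel $b^{-1}k(u,u')$, where
$$
k(u,u')=A^{-s}S_u^*A^{-1}S_{u'}A^{-s}.
$$
For $h\ge0$ we have $k(u+h,u)=A^{-s}S_h^*G_uA^{-s}$, and $k(u,u+h)$ is its adjoint. We use $A^{-2s}\le y^{-2s}$ and $\int_0^y(1+h)^\epsilon(y-h)^{-2s}dh\le C(1+y)^{6\epsilon}$ to obtain
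$$
\int_0^\infty(1+h)^\epsilon\|k(u+h,u)\|_{\rm HS}^2\,dh\le C\big\|(1+y)^{3\epsilon}G_uA^{-s}\big\|_{\rm HS}^2 .
$$
Since $|a_j|\asymp j^{2/3}$, both $A^{-2/5}$ and $A^{-s}$ lie in the Schatten class $\mathfrak S_4$. By Hölder's inequality and (8),
$$
\big\|(1+y)^{3\epsilon}G_uA^{-s}\big\|_{\rm HS}\le\big\|(1+y)^{3\epsilon}S_u^*A^{-3/5}\big\|\,\|A^{-2/5}\|_{\mathfrak S_4}\|A^{-s}\|_{\mathfrak S_4}\le C(1+u)^{3\epsilon-3/5}.
$$
As $\frac65-7\epsilon>1$, it follows that
$$
\iint_{\mathbb R_+^2}(1+\max(u,u'))^\epsilon\,\|k(u,u')\|_{\rm HS}^2\,du\,du'<\infty .
$$
The increment from $L$ to $2L$ therefore has Hilbert–Schmidt norm $O(L^{-\epsilon/2})$ in $L^2$. By Gaussian hypercontractivity the same holds in every $L^q$. Summing over dyadic $L$ completes the proof.

## Appendix B: Proof of (16)

Write $X\lesssim L^a$ if every moment of $L^{-a}X$ is bounded uniformly in $L$. Let $\psi=\psi_j$, $V=W_L+W_L^*$ and $l=\sqrt L$. By Minkowski's inequality,
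$$
\int_L^\infty u|R_\psi|^2du\le\Big(\int|\psi|\,dy\Big)^2\int_L^\infty y|\psi|^2dy .
$$

Lemma 2 gives $\|\psi\|_s\lesssim1$. The eigenvalue equation and (9) give $\|y\psi\|\le\|A\psi\|\lesssim L$. This settles bounded $L$, so we assume $L\ge16$. Splitting the first integral at $y=L^2$,
$$
\int|\psi|\,dy\le CL^{1-2s}\|y^s\psi\|+L^{-1}\|y\psi\|\lesssim L^{4\epsilon}.
$$

For the second integral we first bound $V\psi$ on $y>L-l$. Let $\eta$ equal $1$ below $l$, vanish above $2l$, and be linear in between.

- On $y>L-l$ we have $V(\eta\psi)=W_{[L-3l,L]}(\eta\psi)$. By (9), its norm is $\lesssim L^{1/4+\epsilon}$.
- By (8), $\|(1-\eta)\psi\|\lesssim l^{-s}$ and $\|(1-\eta)\psi\|_{H^{2s}}\lesssim1$. Interpolation gives $\|(1-\eta)\psi\|_{H^\epsilon}\lesssim l^{-s+\epsilon/2}$. By (9), $\|V(1-\eta)\psi\|\lesssim L^{1/4+3\epsilon}$.

Now let $\chi$ vanish below $L-l$, equal $1$ above $L$, and be linear in between. Pair the eigenvalue equation with $\chi^2\psi$ and use $\mathrm{Re}\langle\chi^2\psi,-\psi''\rangle\ge-\|\chi'\psi\|^2$. Since $\|1_{y>L-l}\,\psi\|\lesssim L^{-s}$, we get
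$$
\int y\chi^2|\psi|^2dy\le(1+|\lambda_j|)\,\|1_{y>L-l}\,\psi\|^2+\|\chi\psi\|\,\|\chi V\psi\|\lesssim L^{-1/4+5\epsilon}.
$$
Altogether $\int_L^\infty u|R_\psi|^2du\lesssim L^{-1/4+13\epsilon}$, which implies (16).

## Appendix C: Proof of (20)

Under $\mathbb P_{K,\vartheta}$, a gap $g_j$ with $j\ge K$ has its original law, which is its law under $\mathbb P_{j+1,1}$. It is therefore enough to treat $j<K$.

Given $x_K$ and all other gaps, $g_j$ has density proportional to
$$
\exp\Big(-b\Big[jg+\frac2{g^2}+{\sum}'\frac{2\omega_{ik}}{(g+D_{ik})^2}\Big]\Big),\qquad g>0 .
$$
The sum is over $i\le j<k$ with $k-i\ge2$. The weights $\omega_{ik}$ equal $1$ or $\vartheta$, and $D_{ik}=x_k-x_i-g_j$ is a sum of $k-i-1$ other gaps.

**Small gaps.** The primed sum decreases with $g$. Hence $g_j$ is stochastically larger than $j^{-1/3}\gamma$, where $\gamma$ has density proportional to $\exp(-bj^{2/3}(\gamma+2\gamma^{-2}))$. By Laplace's method, the inverse moments of $\gamma$ are bounded uniformly in $j$. Thus $\|g_j^{-1}\|_{L^q}\le C_qj^{1/3}$.

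If $D$ is a sum of $m$ gaps with indices below $k$, then $D^{-1}\le m^{-2}\sum g_l^{-1}$. So $\|D^{-1}\|_{L^q}\le C_qk^{1/3}/m$, which includes the second bound in (20).

**Large gaps.** Put $Y=\sum'D_{ik}^{-5/2}$, which does not depend on $g_j$. Treating $k\le2j$ and $k>2j$ separately,
$$
\|Y\|_{L^q}\le C_q\sum_{i\le j<k}\frac{k^{5/6}}{(k-i)^{5/2}}\le C_q\,j^{5/6}.
$$
The logarithmic derivative of the conditional density is at most $-b\,(j-4g^{-3}-4Yg^{-1/2})$. This is at most $-bj/2$ once
$$
g\ge g_*=(16/j)^{1/3}+(16Y/j)^2 .
$$
Conditionally, then, $\mathbb P(g_j>g_*+a)\le e^{-bja/2}$ for $a>0$. Since $\|g_*\|_{L^q}\le C_qj^{-1/3}$, the first bound in (20) follows.
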